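\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{x^\ast}
\newcommand{\s}{\sigma}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\amp}{amp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\unif}{Unif}

\title{Quantile-RK and Double Quantile-RK Error Horizons\\ without a Contraction Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the right-hand side of $Ax=b$ contains dense noise and a fraction $\beta$ of arbitrary corruptions, the quantile and double quantile randomized Kaczmarz methods (qRK and dqRK) are known to approach the true solution up to an error horizon, provided $\beta$ is so small that every step contracts in expectation. We remove this hypothesis. Both methods have a horizon bound that is uniform over all corruptions if and only if every $(q-\beta)m$ rows of $A\in\R^{m\times n}$ have full column rank, where $q$ is the upper quantile. For qRK this allows every $\beta<1/2$. We also determine the worst-case growth of the horizon with $n$. Let $\kappa$ be the restricted condition number of $A$. If $\beta\kappa^4$ is below a small constant, the horizon is at most a constant multiple of the natural least-squares noise level. If $\beta\kappa^4$ is allowed to reach a large constant, the worst-case multiple is $\exp(\Theta(\sqrt n/\log n))$. Returning the iterate with the smallest trimmed residual replaces this factor by $O(\kappa^2)$.
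\end{abstract}

\section{Introduction}

The randomized Kaczmarz method (RK) solves an overdetermined system $Ax=b$ by repeatedly projecting onto the solution hyperplane of a random equation. It converges exponentially in expectation on consistent systems \cite{RK}. If $b$ is perturbed, it converges only up to an \emph{error horizon} governed by the size of the perturbation \cite{needell}, so one large corruption can destroy its accuracy.

The quantile-based method qRK \cite{HNRS,stein} protects itself by ignoring the equations with the largest residuals. The double quantile method dqRK \cite{dqRK} also ignores those with the smallest residuals, in order to take longer steps. Battaglia and Ma \cite{BM} proved that the horizons of both methods depend only on the dense part of the perturbation, under an inequality relating the corruption fraction to the singular values of $A$. That inequality forces the corruption fraction to be below $1/n$. Other analyses allow a small constant fraction, but they too require the uncorrupted equations to outweigh the corrupted ones at every step.

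This paper describes the horizon when that requirement is dropped. The starting observation is that a fixed corrupted equation does appreciable harm only while the error is comparable to the size of its corruption. The corrupted equations can therefore dominate on only a bounded range of logarithmic scales. This yields a horizon bound under a rank condition that is also necessary, and a construction shows that the exponent in the bound has the correct order in the dimension.

\subsection{Notation}

The matrix $A\in\R^{m\times n}$ has rows $a_i$ of unit Euclidean norm, and $\smax$ is its largest singular value. For $I\subseteq[m]=\{1,\dots,m\}$, we write $A_I$ and $v_I$ for the restrictions of $A$ and of a vector $v$ to the rows in $I$. The norm $\|\cdot\|$ is Euclidean, and $\|v\|_{[j]}=\max_{|I|\le j}\|v_I\|$. We study
\begin{equation}\label{eq:sys}
Ax=b,\qquad b=A\x+\ve,\qquad \ve=\eta+\xi,\qquad |\supp\xi|\le\beta m .
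\end{equation}
The noise $\eta$ and the corruption $\xi$ are arbitrary fixed vectors, which may depend on $A$ and $\x$.

The quantile levels satisfy $0\le q_0<q<1$, and $w=q-q_0$. Throughout, $q_0m$, $qm$ and $\beta m$ are integers, and
\[
\beta>0,\qquad \delta:=\min\{w-\beta,\;1-q-\beta\}>0 .
\]
For $q_0=0$ this is the usual range $\beta<q<1-\beta$. We abbreviate
\[
\s=\s_{q-\beta,\min}(A)=\min_{|I|=(q-\beta)m}\ \min_{\|x\|=1}\|A_Ix\|,\qquad
\kappa=\frac{\smax}{\s},\qquad r=\frac{\beta}{1-q-\beta},\qquad \vp=\frac{w-\beta}{q-\beta}.
\]
Thus $\delta\le\vp\le1$, with $\vp=1$ when $q_0=0$. Comparing singular values with Frobenius norms gives
\begin{equation}\label{eq:frob}
\s^2\le (q-\beta)m/n,\qquad m/n\le\smax^2\le m .
\end{equation}

\subsection{Background}

At a point $x$, order the residuals $\rho_i=\ip{a_i}{x}-b_i$ by increasing absolute value, breaking ties by index. Let $B$ be the first $qm$ indices, and let $W$ be the last $wm$ indices of $B$. The rows in $W$ are called \emph{admissible}. Let $Q$ and $Q_0$ be the absolute residuals in positions $qm$ and $q_0m$, with $Q_0=0$ if $q_0=0$. One iteration is
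\begin{equation}\label{eq:step}
x_{k+1}=x_k-\rho_ia_i,\qquad i\sim\unif(W),
\end{equation}
where $\rho$ and $W$ are computed at $x_k$. This is qRK when $q_0=0$ and dqRK when $q_0>0$. The result to be improved is the following.

\begin{theorem}[Battaglia and Ma \cite{BM}]\label{thm:BM}
Suppose that
\[
C_{\rm BM}:=\frac1{qm}\Big(\frac{q-\beta}{q}\s^2-\beta m-2r\smax^2-4\smax\sqrt{\beta mr}\Big)>0 .
\]
Then the iterates of qRK on \eqref{eq:sys} satisfy
\[
\E\|x_k-\x\|^2\le(1-C_{\rm BM})^k\|x_0-\x\|^2+\frac1{C_{\rm BM}}\Big(1+2r\frac{1-q}{q}\Big)\|\eta\|_\infty^2 .
\]
\end{theorem}

The same paper gives an analogue for dqRK under a stronger hypothesis. In both cases $\beta m<\s^2$, so \eqref{eq:frob} forces $\beta<1/n$.

\section{Contributions}

We make three contributions, each for both qRK and dqRK.
\begin{enumerate}
\item Theorem~\ref{thm:upper} replaces the spectral hypothesis of Theorem~\ref{thm:BM} by $\s>0$, which is necessary. It also measures the noise by its Euclidean norm instead of its largest entry.
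\item Theorem~\ref{thm:lower} gives a matching lower bound. Together the two theorems show that the worst-case noise amplification jumps from $O(1)$ to $\exp(\Theta(\sqrt n/\log n))$ as $\beta\kappa^4$ passes from a small constant to a large one.
\item Corollary~\ref{cor:record} shows that the best iterate, selected from residuals that the methods already compute, has dimension-free amplification.
\end{enumerate}
Section~\ref{sec:related} reviews related work. Section~\ref{sec:main} states the results and compares them with Theorem~\ref{thm:BM}. The longer proofs are in Section~\ref{sec:proofs}.

\section{Related Work}\label{sec:related}

Haddock, Needell, Rebrova and Swartworth \cite{HNRS} introduced qRK and analyzed it for random matrices and sufficiently small $\beta$. Jarman and Needell \cite{JN} added noise to that setting and obtained a horizon of order $n\|\eta\|_\infty^2$. For deterministic matrices and $\eta=0$, Steinerberger \cite{stein} proved convergence when
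\[
\frac{q}{q-\beta}\,(2\sqrt r+r)<\kappa^{-2},
\]
which implies $\beta\kappa^4<1/4$. The horizon bound of Coria, Haddock and Pacheco \cite{CHP}, which permits time-varying perturbations, has a hypothesis with the same implication. Zhang, Wang and Zhang \cite{ZWZ} obtain horizons for a sparse variant, also by one-step contraction.

More recently, Shvaiko and Rebrova \cite{SR} reduced the horizon by averaging and relaxation. In their model an equation can be queried repeatedly with independent centered noise. They assume that the corruptions are large relative to the noise and that $\s^2>2\sqrt r\,\smax^2$, which again gives $\beta\kappa^4<1/4$. The tolerable corruption fraction has also been studied for streaming systems \cite{stream}. Here the system is fixed, the iteration is unchanged, and the sizes of the corruptions are unrestricted. We know of no earlier horizon bound under the rank condition alone, and of no earlier superpolynomial lower bound on the horizon for well-conditioned matrices.

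Several ingredients of the proofs are borrowed. Bounding the quantile through the rejected uncorrupted rows, and applying Cauchy--Schwarz to the admissible corrupted rows, follows \cite{stein}. Comparing the dqRK window with all rows below the upper quantile follows \cite{dqRK}. Our potential is a discrete relative of the scale function of a one-dimensional diffusion; concave reweightings of this kind are used to cross non-contracting regions in, for example, \cite{eberle}. The lower bound uses exponential drift estimates in the manner of Hajek \cite{hajek}. The selection rule in Corollary~\ref{cor:record} is Rousseeuw's least trimmed squares criterion \cite{LTS}.

\section{Main results}\label{sec:main}

For $\s>0$, the bounds are expressed through three quantities:
\[
\mu=\frac{\vp\s^2}{2wm},\qquad
\zeta=\frac{2\smax}{\sqrt{(1-q-\beta)m}},\qquad
L=\begin{cases}
0,& 2500\,r\kappa^4\le\vp^2,\\[3pt]
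\dfrac{7500\,r\kappa^4}{\vp^2}\log\dfrac{200\kappa^2}{\vp(1-q-\beta)},&\text{otherwise}.
\end{cases}
\]
Here $\mu$ is the progress per step supplied by uncorrupted rows, and $\mu\le1/(2n)$ by \eqref{eq:frob}. The number $\zeta$ bounds the relative length of a step. The number $L$ bounds the total logarithmic length of the scales at which corrupted rows can dominate. Numerical constants have not been optimized.

\subsection{qRK and dqRK Error Horizon}

\begin{theorem}[Error horizon]\label{thm:upper}
Suppose $\s>0$. Let $p$ be any integer such that
\begin{equation}\label{eq:p}
1\le p\le\frac1\mu,\qquad (p-1)(1+\zeta)^{2p}\le\frac{\mu w}{4\zeta^4};
\end{equation}
the choice $p=1$ is always allowed. Put
\[
\Gamma=\exp\Big(L+\frac{4L}{p\mu}\Big),\qquad C=\frac{\mu}{8\Gamma^p}.
\]
Then for every system \eqref{eq:sys}, every $x_0$ and every $k\ge0$, the iterates \eqref{eq:step} satisfy
\[
\E\|x_k-\x\|^2\le\Gamma(1-C)^k\|x_0-\x\|^2+177\,\Gamma^2\,\frac{\|\eta\|^2}{\vp\s^2}.
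\]
Conversely, if $\s=0$, there is a system \eqref{eq:sys} with $\eta=0$ and a point $x_0\ne\x$ such that $x_k=x_0$ for all $k$.
\end{theorem}

Neither $\Gamma$ nor $C$ depends on $\xi$ or $\eta$. As observed in \cite{BM}, the splitting of $\ve$ may be chosen freely, so $\eta$ can be taken to be $\ve$ with its $\beta m$ largest entries in magnitude set to zero. With $q_0=0$ and $q=1/2$, the theorem covers every $\beta<1/2$ and every matrix with rows in general position and $(1/2-\beta)m\ge n$.

\begin{cor}\label{cor:size}
If $\beta\kappa^4\le\delta^3/2500$, then $\Gamma=1$ and $C=\vp\s^2/(16wm)$. If $\kappa\le\kappa_0$ and $n\ge2$, then $p$ can be chosen so that
\[
\Gamma\le\exp\big(O(\sqrt n/\log n)\big),\qquad C\ge\exp(-O(n)),
\]
with implied constants depending only on $\delta$ and $\kappa_0$, and not on $m$.
\end{cor}

\begin{proof}
The first claim follows from $r\le\beta/\delta$ and $\vp\ge\delta$. For the second, $L=O(1)$, and \eqref{eq:frob} gives $\mu\ge\mu w\ge\delta/(2\kappa_0^2n)$ and $\zeta\le c_1/\sqrt n$, where $c_1=2\kappa_0/\sqrt\delta$. Take $p=\lceil\sqrt n\log n/(8c_1)\rceil$. Then $(p-1)(1+\zeta)^{2p}=O(n^{3/4}\log n)$, while $\mu w/(4\zeta^4)$ and $1/\mu$ are at least a constant multiple of $n$. So \eqref{eq:p} holds for large $n$. For the remaining $n$, take $p=1$. Finally, $\log\Gamma\le5L/(p\mu)$ and $\log\Gamma^p\le5L/\mu$.
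\end{proof}

The factor $\Gamma$ can be removed from the horizon by storing one additional vector. Let $f(x)=\|\rho_B\|$ be the norm of the $qm$ smallest residuals at $x$.

\begin{cor}[Best iterate]\label{cor:record}
Suppose $\s>0$, and let $\hat x_k$ minimize $f$ among $x_0,\dots,x_k$. With $\Gamma$ and $C$ as in Theorem~\ref{thm:upper},
\[
\E\|\hat x_k-\x\|^2\le6\kappa^2\Gamma(1-C)^k\|x_0-\x\|^2+440\,\kappa^2\,\frac{\|\eta\|^2}{\vp\s^2}.
\]
\end{cor}

\subsubsection{Comparison to the previous error horizon bound}

Theorem~\ref{thm:upper} has larger numerical constants than Theorem~\ref{thm:BM}. The next statement, a direct refinement of the argument in \cite{stein}, improves Theorem~\ref{thm:BM} within its own range as well.

\begin{prop}\label{prop:contract}
Let $q_0=0$, $\tilde r=\beta/(1-q)$ and $\Lambda=\min\{\smax,\sqrt{\beta m}\}$. Suppose $t>0$ and
\[
C_t:=\frac{\s^2+\Lambda^2-(1+t)(\Lambda+\sqrt{\tilde r}\,\smax)^2}{qm}>0 .
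\]
Then
\[
\E\|x_k-\x\|^2\le(1-C_t)^k\|x_0-\x\|^2+\frac{\|\eta\|_{[qm]}^2+(1+1/t)\,\tilde r\,\|\eta\|_{[(1-q)m]}^2}{qm\,C_t}.
\]
\end{prop}

At $t=1$ we have $qmC_t=\s^2-\Lambda^2-2\tilde r\smax^2-4\Lambda\smax\sqrt{\tilde r}>qmC_{\rm BM}$, and the horizon is at most $(1+2\beta/q)\|\eta\|_\infty^2/C_t$. Since $\beta<r(1-q)$, both the decay factor and the horizon coefficient are strictly smaller than in Theorem~\ref{thm:BM}.

\subsection{A Matching Lower Bound}

The orders of both exponents in Corollary~\ref{cor:size} are attained.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix rational $q_0,q,\beta$. There are a constant $K_\delta$ depending only on $\delta$, and a constant $c>0$ independent of $n$, with the following property. For all sufficiently large $n$, there is a system \eqref{eq:sys} with
\[
m\le2n^2,\qquad \beta\kappa^4\le K_\delta,\qquad \|\eta\|_\infty\le1
\]
on which the iterates \eqref{eq:step} behave as follows.
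\begin{enumerate}
\item[(a)] For every $x_0$, including $x_0=\x$,
\[
\limsup_{k\to\infty}\E\|x_k-\x\|^2\ge\exp(c\sqrt n/\log n).
\]
\item[(b)] If $\eta$ is replaced by $0$, there is $x_0\ne\x$ such that $\E\|x_k-\x\|^2\ge\frac15\|x_0-\x\|^2$ for all $k\le e^{cn}$.
\end{enumerate}
\end{theorem}

To combine the two theorems, define the \emph{amplification} $\amp(A)$ as the least constant such that
\[
\limsup_{k\to\infty}\E\|x_k-\x\|^2\le\amp(A)\,\frac{\|\eta\|^2}{\s^2}
\]
for all systems \eqref{eq:sys} with matrix $A$ and all $x_0$.

\begin{cor}\label{cor:dichotomy}
Fix rational $q_0,q,\beta$ and a number $\kappa_0$, and consider the row-normalized matrices with $n$ columns and $\kappa\le\kappa_0$. If $\beta\kappa_0^4\le\delta^3/2500$, all of them satisfy $\amp(A)\le177/\vp$. If $\beta\kappa_0^4\ge K_\delta$, then
\[
\sup_A\amp(A)=\exp\big(\Theta(\sqrt n/\log n)\big)\qquad(n\to\infty).
\]
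\end{cor}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper} and Corollary~\ref{cor:size}. The lower bound is Theorem~\ref{thm:lower}(a), because there $\|\eta\|^2/\s^2\le m/\s^2\le\kappa_0^2n$.
\end{proof}

Part (b) shows that the power $\kappa^4$ in Steinerberger's condition cannot be lowered in any dimension-free condition that guarantees convergence in polynomial time. It also shows that the exponentially long transient permitted by Theorem~\ref{thm:upper} is unavoidable in the worst case. We do not determine the exact transition constant, or the optimal dependence of the exponent on $\kappa$. Whether Gaussian matrices have bounded amplification for every $\beta<1/2$ is also left open.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the Error Horizon Bound (Theorem~\ref{thm:upper})}\label{sec:upper}

Fix a set $D\supseteq\supp\xi$ with $|D|=\beta m$, and call its rows corrupt. Moving $\eta_D$ into $\xi$ leaves $b$ unchanged and increases none of the norms of $\eta$ used above, so we assume $\eta_D=0$. Suppose $\s>0$. For the current point $x$, set
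\[
e=x-\x,\qquad u=Ae,\qquad \nu=\frac{\|\eta\|}{\sqrt\vp\,\s},\qquad X=\|e\|^2+\nu^2 .
\]
We write $\E_i$ for the average over $i\in W$. Since $\rho_i=u_i-\ve_i$, a step along row $i$ changes $X$ by
\begin{equation}\label{eq:Delta}
\Delta_i=\rho_i^2-2\rho_iu_i=\ve_i^2-u_i^2=-2\ve_i\rho_i-\rho_i^2 .
\end{equation}
The first lemma controls the size of this change.

\begin{lem}\label{lem:Q}
We have
\[
Q\le\frac{\smax\|e\|+\|\eta\|}{\sqrt{(1-q-\beta)m}}\le\zeta\sqrt X .
\]
Moreover, $X+\Delta_i\le(1+\zeta)^2X$ for $i\in W$, and $\E_i\Delta_i^2\le2\zeta^4X^2/w$.
\end{lem}

\begin{proof}
The set $F=[m]\setminus(B\cup D)$ has at least $(1-q-\beta)m$ elements, and $\sqrt{|F|}\,Q\le\|\rho_F\|\le\smax\|e\|+\|\eta\|$. Since $\|\eta\|\le\smax\nu$, this bounds $Q$ as stated. For $i\in W$, \eqref{eq:Delta} gives $|\Delta_i|\le2|u_i|Q+Q^2$, and $|u_i|\le\sqrt X$. This proves the second claim, and also gives
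\[
\E_i\Delta_i^2\le8\zeta^2X\cdot\frac{\smax^2X}{wm}+2\zeta^4X^2
=2\zeta^4X^2\,\frac{1-q-\beta+w}{w}\le\frac{2\zeta^4X^2}{w}.\qedhere
\]
\end{proof}

Above the noise level, the admissible non-corrupt rows always make progress.

\begin{lem}\label{lem:clean}
$\displaystyle\frac1{wm}\sum_{i\in W\setminus D}\Delta_i\le-\mu(X-11\nu^2)$.
\end{lem}

\begin{proof}
The set $G=B\setminus D$ has at least $(q-\beta)m$ elements, so $\|\rho_G\|\ge\s\|e\|-\|\eta\|$. The set $W\setminus D$ arises from $G$ by deleting at most $q_0m$ rows, namely those with the smallest residuals. It retains a fraction at least $1-q_0/(q-\beta)=\vp$ of $G$, and hence $\|\rho_{W\setminus D}\|\ge\sqrt\vp\,\|\rho_G\|$. Therefore
\[
\|u_{W\setminus D}\|\ge\sqrt\vp\,\s\|e\|-2\|\eta\|=\sqrt\vp\,\s(\|e\|-2\nu),
\]
which implies $\|u_{W\setminus D}\|^2\ge\vp\s^2(\|e\|^2/2-4\nu^2)$. By \eqref{eq:Delta}, the sum of the $\Delta_i$ is at most $\|\eta\|^2-\|u_{W\setminus D}\|^2\le-\frac12\vp\s^2(X-11\nu^2)$.
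\end{proof}

Next we identify the scales at which the corrupt rows can cancel this progress. Put
\[
M=\frac{96\kappa^2}{\vp},\qquad j_*=\frac{(1-q-\beta)\vp^2m}{2500\kappa^4}.
\]
Call $i\in D$ \emph{active} at $X>0$ if $\mu X/6<\xi_i^2<M^2\zeta^2X$. Call $X$ \emph{crowded} if more than $j_*$ rows are active at $X$. These notions do not involve the direction of $e$.

\begin{lem}\label{lem:corrupt}
If $X>0$ is not crowded, then $\displaystyle\frac1{wm}\sum_{i\in W\cap D}\Delta_i\le\frac{\mu X}2$.
\end{lem}

\begin{proof}
We split $W\cap D$ into three classes and show that each contributes at most $wm\mu X/6=\vp\s^2X/12$ to the sum.

A row with $\xi_i^2\le\mu X/6$ has $\Delta_i\le\mu X/6$, and there are at most $wm$ such rows.

A row with $\xi_i^2\ge M^2\zeta^2X$ has $|\rho_i|\le Q\le|\xi_i|/M$, so $|u_i|\ge|\xi_i|/2$. Hence $\Delta_i\le2\xi_i^2/M\le8u_i^2/M$. These rows contribute at most $8\smax^2X/M=\vp\s^2X/12$.

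The remaining rows are active, so there are at most $j_*$ of them. Write $t=\vp/(25\kappa^2)\le1/25$, so that $\sqrt{j_*}\,\zeta=t\smax$. By Cauchy--Schwarz, these rows contribute at most
\[
2\sqrt{j_*}\,Q\|u\|+j_*Q^2\le(2t+t^2)\smax^2X\le\tfrac{51}{625}\vp\s^2X\le\tfrac1{12}\vp\s^2X.\qedhere
\]
\end{proof}

Because $\xi$ is fixed, few scales are crowded.

\begin{lem}\label{lem:scales}
There is a finite union of intervals $\mathcal Z\subset(0,\infty)$ with $\int_{\mathcal Z}dt/t\le L$ that contains $[X/2,(1+\zeta)^2X]$ for every crowded $X$.
\end{lem}

\begin{proof}
For $i\in\supp\xi$, let
\[
I_i=\Big[\frac{\xi_i^2}{2M^2\zeta^2},\ \frac{6(1+\zeta)^2\xi_i^2}{\mu}\Big].
\]
If $i$ is active at $X$, then $I_i\supseteq[X/2,(1+\zeta)^2X]$. Let $\mathcal Z$ consist of the points lying in more than $j_*$ of these intervals. Since $\beta m/j_*=2500r\kappa^4/\vp^2$, this set is empty in the first case of the definition of $L$.

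In the second case, \eqref{eq:frob} gives $(1+\zeta)^2\le9/(1-q-\beta)$, and $\zeta^2/\mu=8w\kappa^2/(\vp(1-q-\beta))$. So the ratio of the endpoints of $I_i$ is at most
\[
\frac{12\cdot9\cdot96^2\cdot8\,\kappa^6}{\vp^3(1-q-\beta)^2}\le\Big(\frac{200\kappa^2}{\vp(1-q-\beta)}\Big)^3 .
\]
The claim follows from $j_*\int_{\mathcal Z}dt/t\le\sum_i\int_{I_i}dt/t$.
\end{proof}

We now build a potential that grows like $X^p$ outside $\mathcal Z$ and flattens rapidly inside it. With $\lambda=4/\mu$, define
\[
\omega(X)=\exp\Big(-(p+\lambda)\int_{\mathcal Z\cap(0,X)}\frac{dt}t\Big),\qquad
V(X)=\int_0^Xp\,t^{p-1}\omega(t)\,dt .
\]
The function $\omega$ is nonincreasing, and $\Gamma^p=e^{(p+\lambda)L}$. Thus
\begin{equation}\label{eq:equiv}
\Gamma^{-p}\le\omega\le1,\qquad \Gamma^{-p}X^p\le V(X)\le X^p .
\end{equation}

\begin{lem}\label{lem:drift}
At every point $x$,
\[
\E_iV(X+\Delta_i)\le(1-pC)V(X)+\frac{p\mu}4(88\nu^2)^p\,\one\{X<88\nu^2\}.
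\]
\end{lem}

\begin{proof}
If $X=0$, then $Q=0$ and the iterate does not move. Let $X>0$ and put $\tau_i=\Delta_i/X$, so that $0\le1+\tau_i\le(1+\zeta)^2$ on $W$. We first show that
\begin{equation}\label{eq:drift}
\E_iV(X+\Delta_i)-V(X)\le-\frac{p\mu}4\,\omega(X)X^{p-1}(X-44\nu^2).
\end{equation}

Suppose $X$ is not crowded. Since $\omega$ is nonincreasing,
\[
V(X+\Delta_i)-V(X)\le\omega(X)X^p\big((1+\tau_i)^p-1\big)
\]
for either sign of $\tau_i$. Lemmas~\ref{lem:clean} and \ref{lem:corrupt} give $\E_i\tau_i\le-\mu/2+11\mu\nu^2/X$. By Taylor's theorem, Lemma~\ref{lem:Q} and \eqref{eq:p},
\[
\E_i(1+\tau_i)^p-1\le p\,\E_i\tau_i+\frac{p(p-1)}2(1+\zeta)^{2p}\,\frac{2\zeta^4}w
\le-\frac{p\mu}4+\frac{11p\mu\nu^2}X .
\]
This proves \eqref{eq:drift} in this case.

Suppose $X$ is crowded. By Lemma~\ref{lem:scales}, $\omega(t)=\omega(X)(t/X)^{-p-\lambda}$ on $[X/2,(1+\zeta)^2X]$. Put $\tilde\tau_i=\max\{\tau_i,-1/2\}$. Since $V$ is increasing,
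\[
V(X+\Delta_i)-V(X)\le V\big((1+\tilde\tau_i)X\big)-V(X)=p\,\omega(X)X^p\,\frac{1-(1+\tilde\tau_i)^{-\lambda}}\lambda .
\]
Let $\tau_i^-=\max\{-\tau_i,0\}\le1$. Then $(1+\tilde\tau_i)^{-\lambda}\ge\lambda\tau_i^-/2$. This is trivial for $\tau_i\ge0$; otherwise it follows from $(1-t)^{-\lambda}\ge\lambda t$ and $-\tilde\tau_i\ge\tau_i^-/2$. Lemma~\ref{lem:clean} gives $\E_i\tau_i^-\ge\mu(1-11\nu^2/X)$. Hence the expected change of $V$ is at most
\[
p\,\omega(X)X^p\Big(\frac\mu4-\frac\mu2+\frac{11\mu\nu^2}{2X}\Big),
\]
and \eqref{eq:drift} follows again.

If $X\ge88\nu^2$, then $\omega(X)X^{p-1}(X-44\nu^2)\ge V(X)/(2\Gamma^p)$ by \eqref{eq:equiv}. If $X<88\nu^2$, the same expression is at least $-\frac12(88\nu^2)^p\ge V(X)/(2\Gamma^p)-(88\nu^2)^p$. Substituting into \eqref{eq:drift} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $X_k=\|x_k-\x\|^2+\nu^2$. Iterate Lemma~\ref{lem:drift}, and use \eqref{eq:equiv} and $0\le1-pC\le(1-C)^p$. This gives
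\[
\E X_k^p\le\Gamma^p(1-C)^{pk}X_0^p+2\Gamma^{2p}(88\nu^2)^p .
\]
By Jensen's inequality and subadditivity of the $p$-th root,
\[
\E X_k\le\Gamma(1-C)^kX_0+176\Gamma^2\nu^2\le\Gamma(1-C)^k\|x_0-\x\|^2+177\Gamma^2\nu^2 .
\]

For the converse, let $A_Iv=0$ with $v\ne0$ and $|I|=(q-\beta)m$. Choose $D$ disjoint from $I$ with $|D|=\beta m$, and let $\xi$ equal $Av$ on $D$ and zero elsewhere. At $x_0=\x+v$, at least $qm$ residuals vanish, so every step has length zero.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:record} and Proposition~\ref{prop:contract}}

We keep the notation of Section~\ref{sec:upper}.

\begin{proof}[Proof of Corollary~\ref{cor:record}]
The set $B$ contains at least $(q-\beta)m$ non-corrupt rows, and there are at least $qm$ non-corrupt rows in all. Hence $\s\|e\|-\|\eta\|\le f(x)\le\smax\|e\|+\|\eta\|$. It follows that
\[
\|\hat x_k-\x\|^2\le\min_{j\le k}\big(\kappa\|x_j-\x\|+2\nu\big)^2\le5\kappa^2\min_{j\le k}X_j .
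\]
If $X_0<88\nu^2$, we are done. Otherwise $X_0\le\frac{88}{87}\|x_0-\x\|^2$. Let $\Omega_k$ be the event that $X_j\ge88\nu^2$ for all $j\le k$. Lemma~\ref{lem:drift} gives $\E[V(X_k)\one_{\Omega_k}]\le(1-pC)^kV(X_0)$, and hence $\E[X_k\one_{\Omega_k}]\le\Gamma(1-C)^kX_0$ as before. Now use $\min_{j\le k}X_j\le X_k\one_{\Omega_k}+88\nu^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contract}]
Here $W=B$. Let $S=B\cap D$ and $F=[m]\setminus(B\cup D)$. Then $|F|=(1-q-\beta)m+|S|\le(1-q)m$ and $|S|/|F|\le\tilde r$. Every absolute residual in $S$ is at most every absolute residual in $F$, so
\[
\|\rho_S\|\le\sqrt{\tilde r}\,\|\rho_F\|\le\sqrt{\tilde r}\,\big(\smax\|e\|+\|\eta\|_{[(1-q)m]}\big).
\]
Also $\|u_S\|\le\Lambda\|e\|$. By \eqref{eq:Delta} and Young's inequality,
\begin{align*}
\sum_{i\in S}\Delta_i&\le(\Lambda\|e\|+\|\rho_S\|)^2-\Lambda^2\|e\|^2\\
&\le\big((1+t)(\Lambda+\sqrt{\tilde r}\,\smax)^2-\Lambda^2\big)\|e\|^2+(1+1/t)\,\tilde r\,\|\eta\|_{[(1-q)m]}^2 .
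\end{align*}
Add $\sum_{i\in B\setminus D}\Delta_i\le\|\eta\|_{[qm]}^2-\s^2\|e\|^2$, divide by $qm$, and iterate.
\end{proof}

\subsection{Proof of the Lower Bound (Theorem~\ref{thm:lower})}

The corrupt rows play two roles. Most of them form a \emph{trap} at distance $R$ from $\x$, which holds the iterate for $e^{\Omega(n)}$ steps. The others form a \emph{ladder} of $O(\sqrt n\log R)$ parallel hyperplanes leading into the trap. Climbing the ladder has probability at least $\exp(-O(\sqrt n\log R\log n))$. The trap therefore dominates the long-run behavior when $\log R$ is a small multiple of $\sqrt n/\log n$.

\paragraph{Parameters.}
Let $H=80\delta^{-3/2}$, and fix a rational $\theta=\theta(\delta)$ with $0<\theta\le1/(5000H^2)$. Put
\[
\beta_0=\theta^2\beta,\qquad \gamma=\beta_0^{-1/2},\qquad \alpha=\theta\beta^{1/4}.
\]
These choices give
\begin{equation}\label{eq:params}
\alpha^2=\frac\theta\gamma,\quad \alpha^4=\theta^2\beta_0,\quad \beta_0\le\min\Big\{\alpha^2,\frac\delta8,\frac\beta2\Big\},\quad \gamma\ge40,\quad H\alpha\le\frac14,\quad 8(1+H)\theta\le\frac18 .
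\end{equation}
Let $d=n-1$, and choose $m\in[d^2,2d^2]$ so that $q_0m$, $qm$, $\beta m$ and $\beta_0m$ are integers. Set
\[
R=\exp(c_0\sqrt d/\log d),\qquad U=R/\sqrt d .
\]
The constant $c_0>0$ will be fixed at the end, and no other named constant depends on it. All statements below are for sufficiently large $d$. We take $\x=0$ and write $x=(s,y)\in\R\times\R^d$.

\paragraph{The ladder.}
Define $\ell_0=0$ and $\ell_{j+1}=\ell_j+\frac\delta{50}\max\{1,\alpha\ell_j/\sqrt d\}$. For each number $\ell\in\{\pm\ell_j\}$ with $|\ell|\le R(1-2.5/\gamma)$, include one equation $s=\ell$, with row $(1,0)$ and $\xi_i=\ell$. We call these rows \emph{rungs}. The sequence passes $\sqrt d/\alpha$ in $O(\sqrt d)$ terms and then grows with ratio $1+\delta\alpha/(50\sqrt d)$. So the number $J$ of rungs satisfies
\begin{equation}\label{eq:J}
J\le K_1\sqrt d\log R=K_1c_0d/\log d,\qquad K_1=K_1(\delta,\beta).
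\end{equation}

\paragraph{The other rows.}
The remaining rows are drawn at random in the form
\[
a_i=(g_i/\sqrt d,\ \bar a_i),\qquad \bar a_i=\sqrt{1-g_i^2/d}\;v_i,
\]
where $v_i$ is uniform on the unit sphere of $\R^d$. All draws are independent, and there are three groups:
\begin{center}
\begin{tabular}{l|cccc}
&number of rows&$g_i$&$\eta_i$&$\xi_i$\\\hline
soft&$(q-\beta_0)m$&$\unif[\alpha,2\alpha]$&$\unif[-1,1]$&$0$\\
trap&$\beta_0m$&$\gamma$&$0$&$\gamma U$\\
stiff&$(1-q)m-J$&$\unif[10,20]$&$\unif[-1,1]$&$0$
\end{tabular}
\end{center}
The trap rows and rungs number $\beta_0m+J\le\min\{\beta,\delta/4\}m$, so the system has the form \eqref{eq:sys}. For rows other than rungs, write $\pi_i=\ip{\bar a_i}{y}$. Also put
\[
h(x)=\max\{1,\alpha\|x\|/\sqrt d\},\qquad N=\beta_0m/1000 .
\]

\begin{lem}\label{lem:matrix}
Some realization has all of the following properties.
\begin{enumerate}
\item[(i)] $\|\pi\|\le2\sqrt{m/d}\,\|y\|$ for all $y$, and $\smax\le21\sqrt{m/d}$.
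\item[(ii)] $\beta\kappa^4\le K_\delta$, where $K_\delta$ depends only on $\delta$.
\item[(iii)] At every $x$, we have $Q-Q_0>\delta h(x)/24$.
\item[(iv)] For every $y\ne0$, at most $\delta m/2$ rows have $|\pi_i|\le\delta\|y\|/(8\sqrt d)$.
\item[(v)] If $\|y\|\le2H\alpha R$, then at most $N$ rows are rungs or have $|\pi_i|>U/4$.
\end{enumerate}
\end{lem}

\begin{proof}
We use two standard facts. First, a matrix with at most $m$ independent rows uniform on the unit sphere of $\R^d$ has norm at most $\sqrt{m/d}+O(1)$ with probability at least $1-2e^{-d}$ \cite[Theorem 4.6.1]{HDP}. Second, for $j$ independent identically distributed points and a class of sets of VC dimension $v$, the expected supremum over the class of the absolute difference between empirical frequency and probability is $O(\sqrt{v/j})$ \cite[Theorem 8.3.23]{HDP}.

Apply the second fact to the points $(a_i,\ve_i)\in\R^{n+1}$ of each group and to half-spaces, whose VC dimension is $n+2$. Each group has $\Omega(d^2)$ rows, and a slab is a difference of nested half-spaces. We may thus fix a realization in which the first bound in (i) holds and, within each group, the frequency of every slab is within $o(1)$ of its probability, uniformly over slabs. The first column of $A$ has squared norm at most $400m/d+m/d+J$, and $J\le d\le m/d$. Hence $\smax^2\le406m/d$, which completes (i).

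The density of $\ip{v_i}{y}$ is at most $\sqrt d/(2\|y\|)$, and its fourth moment is at most $3\|y\|^4/d^2$. Since $\|\bar a_i\|\ge1/2$, the density of $\pi_i$ given $g_i$ is at most $\sqrt d/\|y\|$. The slab in (iv) therefore has probability at most $\delta/4$, which proves (iv). For (v), Markov's inequality gives
\[
\PP(|\pi_i|>U/4)\le12288H^4\alpha^4=12288H^4\theta^2\beta_0\le\beta_0/2000,
\]
and $J=o(m)$.

For a soft or stiff row and $x\ne0$, we claim that $\ip{a_i}{x}$ has density at most $3\sqrt d/(\alpha\|x\|)$. If $\|y\|\ge|s|$, condition on $g_i$ and use the bound for $\pi_i$. If $|s|>\|y\|$, condition on $v_i$. The derivative of $\ip{a_i}{x}$ in $g_i$ then has constant sign and absolute value at least $|s|/\sqrt d-40\|y\|/d\ge|s|/(2\sqrt d)$, while $g_i$ has density at most $1/\alpha$. This proves the claim.

Consequently, at most $\delta m/2$ soft or stiff rows have $|\ip{a_i}{x}|\le\delta\alpha\|x\|/(24\sqrt d)$. Any $(q-\beta)m\ge\delta m$ rows thus include at least $\delta m/4$ soft or stiff rows exceeding this level. Hence $\s^2\ge\delta^3\alpha^2m/(2304d)$, and (ii) follows from (i) and $\alpha^2=\theta^2\sqrt\beta$.

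Finally, $\eta_i$ is independent of $a_i$ and has density $1/2$ on $[-1,1]$, so the residual of a soft or stiff row has density at most $3/h(x)$. Any interval of length $\delta h(x)/24$ therefore contains the absolute residuals of at most $\delta m/2$ such rows, and of at most $3\delta m/4$ rows in all. The interval $[Q_0,Q]$ contains at least $wm>\delta m$ absolute residuals, which proves (iii).
\end{proof}

Fix this realization. From now on, the only randomness is that of the iteration. Define
\[
z=\gamma\Big(1-\frac sR\Big),\qquad Y=\frac{\|y\|^2}{(H\alpha R)^2},\qquad
\mathcal T=\{|z|\le4,\ Y\le4\},\qquad \mathcal N=\{\|x\|\le H\alpha R\}.
\]
On $\mathcal T$ we have $0.9R\le s\le1.1R$, so $\mathcal T$ and $\mathcal N$ are disjoint. Let $W'$ be $W$ without the rungs; then $|W'|\ge wm-J\ge\delta m$. We first study the \emph{auxiliary iteration}, which samples uniformly from $W'$.

\begin{lem}\label{lem:restoring}
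On $\mathcal T$ we have $Q\le24U$. There are constants $0<c_2\le1\le K_2$, depending only on $\delta$ and $\beta$, such that an auxiliary step from $x\in\mathcal T$ changes each of $Z=|z|$ and $Z=Y$ to a value $Z'$ with
\[
|Z'-Z|\le K_2/d,\qquad\text{and}\qquad \E(Z'-Z)\le-c_2/d\quad\text{if }Z\ge1 .
\]
\end{lem}

\begin{proof}
For a row other than a rung, write $\rho_i=t_i+\pi_i$ with $t_i=g_is/\sqrt d-\ve_i$. On $\mathcal T$,
\[
|t_i|\le4\alpha U\ \ \text{(soft)},\qquad t_i=-zU\ \ \text{(trap)},\qquad 8U\le t_i\le23U\ \ \text{(stiff)}.
\]
Call such a row \emph{regular} if $|\pi_i|\le U/4$. By (v), all but at most $N$ rows of $A$ are regular. The absolute residual of a regular row is at most $U/2$ in the soft group, at most $5U$ in the trap group, and in $[7U,24U]$ in the stiff group. Since $m-N\ge qm$, we get $Q\le24U$.

Let $P$ be the set of regular soft and trap rows, so $qm-N\le|P|\le qm$. All of $P$ precedes every regular stiff row in the ordering, so $B$ contains at most $N$ regular stiff rows. Consequently
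\begin{equation}\label{eq:P}
|P\setminus B|\le|B\setminus P|\le2N .
\end{equation}
A step along $i\in W'$ gives
\begin{equation}\label{eq:updates}
z'-z=\frac{\gamma g_i\rho_i}{Ud},\qquad
\|y'\|^2-\|y\|^2=\rho_i^2\|\bar a_i\|^2-2\rho_i\pi_i\le t_i^2-\pi_i^2 .
\end{equation}
Here $g_i\le\gamma$, $|\rho_i|\le24U$ and $|\pi_i|\le|\rho_i|+|t_i|\le47U$. Hence $|z'-z|\le24\gamma^2/d$ and $|Y'-Y|\le3000/(H^2\alpha^2d)$.

Suppose $|z|\ge1$. Then the step does not change the sign of $z$. Each regular trap row has $\sgn(z)\rho_i\le-3U/4$. It therefore comes after all regular soft rows, of which there are at least $(q-\beta_0)m-N\ge q_0m$. By \eqref{eq:P}, at least $\beta_0m-3N$ regular trap rows are admissible. By (i) and \eqref{eq:params}, the soft rows satisfy
\[
\sum_{\rm soft}\frac{g_i|\rho_i|}U\le2\alpha\Big(4\alpha m+\frac{\sqrt m\,\|\pi\|}U\Big)\le8(1+H)\alpha^2m\le\frac m{8\gamma}.
\]
At most $2N$ rows of $W'$ lie outside $P$. Using $\gamma\beta_0=1/\gamma$, we obtain
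\[
\sgn(z)\sum_{i\in W'}\frac{g_i\rho_i}U\le-\frac34\gamma(\beta_0m-3N)+\frac m{8\gamma}+48\gamma N\le-\frac m{2\gamma}.
\]
Since $|W'|\le m$, \eqref{eq:updates} gives $\E(|z'|-|z|)\le-1/(2d)$.

Suppose $Y\ge1$. By (iv) and $|W'|\ge\delta m$,
\[
\sum_{i\in W'}\pi_i^2\ge\frac{\delta m}2\cdot\frac{\delta^2H^2\alpha^2U^2}{64}=50\alpha^2U^2m .
\]
On the other hand, $\sum_{i\in W'}t_i^2\le(16\alpha^2m+16\beta_0m+2\cdot23^2N)U^2\le40\alpha^2U^2m$. By \eqref{eq:updates}, $\E(Y'-Y)\le-10/(H^2d)$.
\end{proof}

This restoring drift carries the iterate beyond the reach of the ladder and keeps it there.

\begin{lem}\label{lem:trap}
There is $c_3=c_3(\delta,\beta)>0$ such that the following holds with $T=\lceil e^{c_3d/2}\rceil$. From any point with $|z|\le3$ and $Y\le3$, the iteration \eqref{eq:step} remains in $\mathcal T$ for $T$ steps with probability at least $1/4$. The same holds if $\eta$ is replaced by $0$.
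\end{lem}

\begin{proof}
Consider first the auxiliary iteration. Put $c_3=c_2/(2K_2^2)$ and $c_4=c_2c_3/2$. Lemma~\ref{lem:restoring} and the inequality $e^t\le1+t+t^2$ for $|t|\le1$ show that, on $\mathcal T$ and for either choice of $Z$,
\[
\E e^{c_3dZ'}\le(1-c_4)e^{c_3dZ}+2e^{c_3d}.
\]
The first term covers $Z\ge1$, and the second covers $Z<1$. Let $k_*$ be the first time at which the iterate lies outside $\mathcal T$. By induction,
\[
\E\big[e^{c_3dZ_k}\one\{k_*\ge k\}\big]\le(1-c_4)^ke^{3c_3d}+\frac2{c_4}e^{c_3d}.
\]
Markov's inequality gives $\PP(k_*=k)=O(e^{-c_3d})$ for every $k$. It also gives $\PP(k_*\ge k,\ |z_k|>2)=O(e^{-c_3d})$ for $k\ge k_0:=\lceil2c_3d/c_4\rceil$. By a union bound, with probability at least $1/2$ the auxiliary path stays in $\mathcal T$ through time $T$ and has $|z_k|\le2$ for $k_0\le k\le T$.

At a point of $\mathcal T$ with $|z|\le2$, every rung has absolute residual at least $R/(2\gamma)>24U\ge Q$, so $W'=W$. The probability of each such path under \eqref{eq:step} is therefore at least $(1-J/(wm))^{k_0}$ times its auxiliary probability. By \eqref{eq:J}, $Jk_0/m\to0$, so this factor is at least $1/2$.

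This proof and that of Lemma~\ref{lem:restoring} use no property of the noise other than $\|\eta\|_\infty\le1$, which gives the last assertion.
\end{proof}

The role of the noise is to keep a rung admissible even near $\x$, through property (iii).

\begin{lem}\label{lem:ladder}
From any $x\in\mathcal N$, with probability at least $m^{-J}$ the iteration \eqref{eq:step} reaches a point with $|z|\le3$ and $Y\le1$ within $J$ steps.
\end{lem}

\begin{proof}
Consider a point with $Y\le1$ and $-R/4\le s<R(1-3/\gamma)$; every point of $\mathcal N$ is of this kind. By Lemma~\ref{lem:Q} and (i),
\[
Q\le\frac{21\|x\|/\sqrt d+1}{\sqrt\delta}.
\]
Since $\|x\|\le2R$, it follows for large $d$ that $Q\le R/(2\gamma)$ and $\alpha(|s|+Q)/\sqrt d\le2h(x)$.

A gap between consecutive numbers $\pm\ell_j$ that contains a point $t$ has length at most $\frac\delta{50}\max\{1,\alpha|t|/\sqrt d\}$. For $t\in(s+Q_0,s+Q)$, this is at most $\delta h(x)/25$. By (iii) that interval is longer, so it contains some $\ell\in\{\pm\ell_j\}$. Since $-R/4<\ell<R(1-2.5/\gamma)$, the system has a rung at $\ell$. Its absolute residual lies strictly between $Q_0$ and $Q$, so it is admissible and is selected with probability at least $1/m$.

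This step raises $s$ to $\ell$ and leaves $y$ unchanged. Repeat until $s\ge R(1-3/\gamma)$. No rung is used twice, so this takes at most $J$ steps, and it ends with $2.5\le z\le3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The bounds on $m$ and $\eta$ hold by construction, and the bound on $\kappa$ is Lemma~\ref{lem:matrix}(ii). Choose $c_0=c_3/(12K_1)$. Since $m\le d^3$, \eqref{eq:J} gives $m^J\le e^{c_3d/4}$.

Let $\mathcal E_k$ be the event that $x_k\in\mathcal N$ and $x_l\notin\mathcal N$ for all $k+J\le l\le k+T$. Lemmas~\ref{lem:trap} and \ref{lem:ladder} and the Markov property give
\[
\PP(\mathcal E_k)\ge\tfrac14m^{-J}\,\PP(x_k\in\mathcal N).
\]
On any trajectory, at most $J$ of the events $\mathcal E_k$ occur within a window of $T$ consecutive indices: if $k$ is the first, all the others lie in $[k,k+J)$. Thus, for every $j\ge0$ and every $x_0$,
\[
\frac1T\sum_{k=j}^{j+T-1}\PP(x_k\in\mathcal N)\le\frac{4Jm^J}T\le4de^{-c_3d/4}\le\frac12 .
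\]
Hence $\limsup_k\E\|x_k\|^2\ge(H\alpha R)^2/2$, which proves (a) for a sufficiently small $c>0$.

For (b), replace $\eta$ by $0$ and start at $x_0=(R,0)$. By Lemma~\ref{lem:trap}, $\E\|x_k\|^2\ge(0.9R)^2/4\ge\|x_0\|^2/5$ for all $k\le T$.
\end{proof}

\end{document}
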